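# Adaptive Confidence Intervals from Quadratic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an honest confidence interval for the mean response with missing data can adapt to unknown smoothness. Coverage is required over Hölder balls of orders $\alpha_0\ge\beta_0\ge0$ for the two nuisance functions on $[0,1]^d$, without any smoothness of the design and without self-similarity. We find the optimal order of the length at smoother distributions and construct a single interval that attains it, up to logarithms in two boundary cases. Full adaptation to the second nuisance function is possible if $\alpha_0>d/4$ and impossible if $\alpha_0<d/4$. In the first case the interval reduces to the efficient Wald interval as soon as the true regularity $\beta$ of that function exceeds $d/2-\alpha_0$. It nevertheless keeps its coverage on models in which root-$n$ estimation is impossible. The construction uses quadratic statistics of dimension up to $n^2$ to bound the bias from the data.

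## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=(Z,A,AY)$, where $Z\in[0,1]^d$ has density $g$, and the binary variables $A$ and $Y$ are independent given $Z$. Put
$$a(z)=1/P(A=1\mid Z=z),\qquad b(z)=P(Y=1\mid Z=z),\qquad w=g/a .$$
We call $w$ the design. The mean response is
$$\chi=EY=\int a\,b\,w\,dz. \tag{1}$$
If $a$ and $b$ have Hölder regularities $\alpha$ and $\beta$ and the design is smooth enough, the minimax rate for $\chi$ is $n^{-1/2}\vee n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}$ (see [2, 3, 4]).

Robins, Li, Tchetgen Tchetgen and van der Vaart [1] proved that quadratic estimators of such functionals are asymptotically normal around their expectations, also when they converge more slowly than $n^{-1/2}$. To pass from their theorem to a confidence interval one must bound the bias, and the available bounds involve the regularities of all three of $a$, $b$ and $w$. These are rarely known. Optimistic values put the coverage at risk, while cautious values give a long interval. One would like to guarantee coverage under cautious assumptions and still obtain a short interval when the truth is smooth.

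For linear functionals on Hölder balls this is essentially impossible [5, 6, 7], and the usual remedy in nonparametric inference is to remove all functions that are not self-similar [8, 9]. We show that (1) behaves differently, and determine the optimal length. For example, let $d=3$, assume that $a$ is Lipschitz, and assume no smoothness of $b$ or $w$. No estimator converges faster than $n^{-2/5}$ on this model. Yet there is an interval with uniform coverage on the whole model that is asymptotically the efficient Wald interval whenever $b$ has regularity above $1/2$.

The reason is that the bias of an estimator truncated at dimension $k$ is a sum of inner products between blocks of $a$ and $b$, of dimensions $k,2k,4k,\dots$. By assumption a block of $a$ of dimension $k$ has norm $O(k^{-\alpha_0/d})$. The norm of the matching block of $b$ can be estimated by a quadratic statistic with error $k^{1/4}/\sqrt n$. Using these estimates in place of an assumption on $b$ therefore costs $\sum_k k^{1/4-\alpha_0/d}/\sqrt n$, which is negligible if $\alpha_0>d/4$. The blocks must be examined up to dimension $n^2$, through the whole range studied in [1]. The same device removes the smoothness assumption on the design.

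Several parts of the argument have precedents. Quadratic estimators of a norm underlie the adaptive $L_2$-confidence balls of [10, 11]. Liu, Mukherjee and Robins [12, 13] use such statistics to detect that a Wald interval is biased. Their tests can refute coverage, whereas we need an upper bound on the entire bias. Undersmoothed nuisance estimators from independent samples are used in [14, 15]. Our pilot estimators are a recursive form of the series expansion of an inverse Gram matrix in [2, 4, 16].

Among related results, the estimator of [16] is efficient without smoothness of the design, but its interval relies on the assumption $\alpha+\beta>d/2$. Adaptive point estimators are constructed in [17]. The doubly robust intervals of [18] rest on rate conditions for auxiliary regressions. Rough designs have recently been shown to slow estimation in related problems [19, 20]. We do not know of earlier honest and rate-adaptive intervals for (1).

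Section 2 states the results and Section 3 gives applications. The interval is constructed in Section 4. Sections 5–7 contain the proofs.

We write $x\lesssim y$ if $x\le Cy$ for all large $n$, with $C$ independent of $n$, of the distribution and of any resolution level. We write $x\lesssim_{\log}y$ if $C$ may be a fixed power of $\log n$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $[0,1]^d$. The usual Hölder norm is $\|\cdot\|_{C^s}$, where $C^0$ means the bounded measurable functions with the supremum norm.

## 2. Main result

Fix $L\ge4$ and $\tau\in(0,1/2)$. Let $\mathcal P(\alpha,\beta)$ be the set of distributions with
$$g\le L,\qquad w\ge 1/L,\qquad \|a\|_{C^\alpha}\le L,\qquad \|b\|_{C^\beta}\le L. \tag{2}$$
A sequence of intervals $C_n$ is *honest* on a model $\mathcal P$ if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\bigl(\chi(P)\in C_n\bigr)\ge1-\tau .$$
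We require honesty on $\mathcal P_0=\mathcal P(\alpha_0,\beta_0)$, where $\alpha_0\ge\beta_0\ge0$ and $\alpha_0>0$. If $\alpha_0<\beta_0$, all results hold with the roles of $a$ and $b$ exchanged.

Length is evaluated on the submodels
$$\mathcal P_0(\beta,\gamma)=\bigl\{P\in\mathcal P_0:\ \|b\|_{C^\beta}\le L,\ \|w\|_{C^\gamma}\le L\bigr\},\qquad \beta\ge\beta_0,\ \gamma\ge0 .$$
The value $\gamma=0$ adds no restriction on the design. Define
$$\ell_n(\beta)=n^{-1/2}\ \vee\ n^{-\frac{2(\alpha_0+\beta)}{d+2\alpha_0+2\beta}}\ \vee\ n^{-\frac{2(\alpha_0+\beta_0)}{d+4\beta_0}}, \tag{3}$$
and write $\ell_n(\beta)=n^{-\rho}$. We use the condition
$$\frac\gamma d>\frac{\rho(1-2\rho)}{2(1-\rho)} . \tag{4}$$
Its right side never exceeds $3/2-\sqrt2<0.086$.

**Theorem 2.1.** *There are intervals $C_n$, depending only on $d,L,\tau,\alpha_0,\beta_0$, that are honest on $\mathcal P_0$ and have the following property. For every $\beta\ge\beta_0$ and every $\gamma$ satisfying (4),*
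$$\sup_{P\in\mathcal P_0(\beta,\gamma)}E_P|C_n|\lesssim\ell_n(\beta),$$
*provided that $\alpha_0\ne d/4$ and $\alpha_0+\beta\ne d/2$. In these two boundary cases the bound holds with $\lesssim_{\log}$.*

Condition (4) concerns only the length. Coverage holds for every design allowed by (2). The next theorem shows that the length cannot be improved, even if the design is known and $a$ happens to be constant.

**Theorem 2.2.** *Let $C_n$ be any intervals that are honest on $\{P\in\mathcal P_0:w\equiv1/2\}$. Then, for every $\beta\ge\beta_0$,*
$$\sup\bigl\{E_P|C_n|:\ P\in\mathcal P_0(\beta,0),\ a\equiv2,\ w\equiv1/2\bigr\}\gtrsim\ell_n(\beta).$$

In the interior of the root-$n$ region, condition (4) can be dropped and the interval is efficient. Let $\varphi=A\,a(Z)(Y-b(Z))+b(Z)$, so that $\varphi-\chi$ is the efficient influence function. Let $\sigma_P^2=\operatorname{var}_P\varphi$, and let $z_{\tau/2}$ be the upper $\tau/2$-quantile of the standard normal distribution.

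**Theorem 2.3.** *Let $\alpha_0>d/4$, and let $\beta\ge\beta_0$ be positive with $\alpha_0+\beta>d/2$. Uniformly on $\mathcal P_0(\beta,0)$, the interval of Theorem 2.1 has expected length $O(n^{-1/2})$, and with probability tending to one it equals*
$$W_n=T\pm\frac{z_{\tau/2}\,\hat\sigma+1/\log n}{\sqrt n}, \tag{5}$$
*for statistics $T$ and $\hat\sigma$ that satisfy*
$$\sqrt n\,(T-\chi)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\varphi(X_i)-\chi\bigr)+o_P(1),\qquad \hat\sigma=\sigma_P+o_P(1).$$

The first two terms of (3) form the minimax rate for known $\beta$ and known design. The third term is the price of honesty on $\mathcal P_0$, and it is smaller than $n^{-1/2}$ exactly when $\alpha_0>d/4$. This leads to two cases.

* If $\alpha_0>d/4$, an honest interval adapts to every $\beta\ge\beta_0$.
* If $\alpha_0<d/4$, it adapts precisely in the window
$$\alpha_0+\beta_0\ \le\ \alpha_0+\beta\ \le\ \frac{\alpha_0+\beta_0}{1-2(\alpha_0-\beta_0)/d}\,,$$
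and root-$n$ length is unattainable. The window reduces to a point only if $\alpha_0=\beta_0$.

In neither case can extra smoothness of $a$ improve on (3).

## 3. Statistical applications

### 3.1. Doubly robust confidence intervals

It is not necessary to know which of the two nuisance functions is smooth. Consider the union $\mathcal U=\mathcal P(\alpha_0,0)\cup\mathcal P(0,\alpha_0)$.

**Corollary 3.1.** *If $\alpha_0>d/4$, there are intervals that are honest on $\mathcal U$ and satisfy the conclusions of Theorem 2.3 on $\mathcal U\cap\mathcal P(\alpha,\beta)$, for all $\alpha,\beta>0$ with $\alpha_0+(\alpha\wedge\beta)>d/2$. If $\alpha_0<d/4$ or $\alpha_0+(\alpha\wedge\beta)<d/2$, then every interval that is honest on $\mathcal U$ has maximal expected length on this set of larger order than $n^{-1/2}$.*

In particular, let $\alpha_0>d/4$. Regularity $\alpha_0$ of *either* function then gives coverage, and regularity $d/4$ of the other gives efficiency as well.

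### 3.2. The average treatment effect

Suppose that we observe $(Z,A,Y)$, where $Y=AY^1+(1-A)Y^0$ and the binary potential outcomes $(Y^0,Y^1)$ are independent of $A$ given $Z$. Each treatment arm defines a missing data problem.

**Corollary 3.2.** *Theorems 2.1 and 2.3 hold for $EY^1-EY^0$, if their conditions are imposed on both arms and $\varphi$ is the difference of the functions $\varphi$ of the two arms.*

### 3.3. The integral of the square of a regression function

Let $|Y|\le1$ and $b(z)=E(Y\mid Z=z)$. Consider $\int b^2g\,dz$, which is treated in [1] under a smoothness assumption on $g$.

**Corollary 3.3.** *Let $0<\beta<d/4$. There are intervals for $\int b^2g\,dz$ that are honest on the model $\{\|b\|_{C^\beta}\le L,\ 1/L\le g\le L\}$. Their expected length is $O(n^{-4\beta/(d+4\beta)})$ whenever, in addition, $\|g\|_{C^\gamma}\le L$ for some $\gamma>2\beta(d-4\beta)/(d+4\beta)$.*

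## 4. Construction of the interval

We work in a symmetric and slightly more general setting. An observation is $(Z,D,U,V)$ with $0\le D\le1$ and $|U|,|V|\le1$. The functions $w,a,b$ are defined by
$$w=g\,E(D\mid Z=\cdot),\qquad aw=g\,E(U\mid Z=\cdot),\qquad bw=g\,E(V\mid Z=\cdot).$$
The functional is (1), the model is (2), and $\varphi=Ub(Z)+Va(Z)-Da(Z)b(Z)$. The missing data problem is the case $(D,U,V)=(A,1,AY)$. We put $q=1/w$ and note that $1/L\le w\le L$.

We may assume that $\alpha_0\le d$, $\beta_0\le d/4$ and $\beta,\gamma\le d$. Indeed, lowering the exponents to these values changes Hölder radii by at most a constant factor, and it affects neither (3) nor the inequalities assumed in Theorems 2.1 and 2.3.

### 4.1. Projections

Let $k_j=2^{jd}$ be the number of dyadic cubes of side $2^{-j}$. Choose levels $j_0<j_*$ with
$$k_{j_0}\asymp n/\log^{10}n,\qquad k_{j_*}\asymp n^{2d/(d+4\beta_0)},$$
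and put
$$h=2^{-j_0},\qquad m=\lfloor n/\log^3n\rfloor,\qquad F=2^{-j_*(\alpha_0+\beta_0)} .$$
Then $n\lesssim k_{j_*}\lesssim n^2$. The number $F$ has the order of the third term in (3), and $F\gtrsim n^{-2}$.

For $j_0\le j<j_*$, let $S_j$ consist of the functions that are polynomials of degree at most $d$ on each cube of level $j$. Define $S_{j_*}$ in the same way with degree $2d$, and $S_j^+$, for $j_0\le j\le j_*$, with degree $3d$.

Let $\Pi_j$ and $\Pi_j^+$ be the orthogonal projections onto $S_j$ and $S_j^+$ in $L_2(dz)$, and put $Q_j=\Pi_{j+1}-\Pi_j$. Let $\Pi_j^w$ be the orthogonal projection onto $S_j$ in $L_2(w\,dz)$. By equivalence of norms for polynomials on a cube, all these operators are uniformly bounded for the supremum norm. Taylor's theorem then gives
$$\|f-\Pi_jf\|_\infty+\|f-\Pi^w_jf\|_\infty\lesssim2^{-js}\|f\|_{C^s},\qquad 0\le s\le d. \tag{6}$$
The Lebesgue projections also act on a signed measure $\mu$, by $\Pi\mu=\sum_e\mu(e)e$, where $e$ runs through an orthonormal basis of the range.

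### 4.2. Pilots and residuals

Given a sample of size $N$, define the measures
$$\mu_a=\frac1N\sum_iU_i\delta_{Z_i},\qquad\mu_b=\frac1N\sum_iV_i\delta_{Z_i},\qquad\mu_w=\frac1N\sum_iD_i\delta_{Z_i},$$
and let $\mu_q$ be Lebesgue measure. For $f\in\{a,b,q\}$, the mean of $\mu_f$ has density $fw$.

A *pilot* $\hat f\in S_{j_0}$ for $f$ is the last term of the recursion
$$f_0=0,\qquad f_t=f_{t-1}+L^{-1}\Pi_{j_0}(\mu_f-f_{t-1}\mu_w),\qquad t=1,\dots,\lceil2L^2\log n\rceil,$$
in which every step uses a fresh sample of size $m$. Put
$$\bar f=E\hat f,\qquad r_f=(f-\bar f)\,w .$$
A *residual of size $N$*, for $m\le N\le n$, is the measure $\hat r_f=\mu_f-\hat f\mu_w$, formed from a pilot of its own and $N$ further observations.

The construction uses a fixed number of pilots and two residuals of size $m$. These are computed from disjoint sets of reserved observations, $O(n/\log^2n)$ in total. The remaining observations form the *main sample*, with empirical measure $\mathbb P$. Within the main sample we fix six disjoint parts of a common size of order $n$.

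### 4.3. Estimators

With two pilots $\hat a$ and $\hat b$, put
$$\hat\varphi=U\hat b(Z)+V\hat a(Z)-D\hat a(Z)\hat b(Z),\qquad T=\mathbb P\hat\varphi,\qquad\hat\sigma^2=\mathbb P(\hat\varphi-T)^2 .$$
This defines the interval $W_n$ in (5).

From the first two parts of the main sample form residuals $\hat r_a$ and $\hat r_b$. With a pilot $\hat q$, put
$$R_J=\hat r_a\bigl(\hat q\,\Pi_J\hat r_b\bigr),\qquad j_0\le J<j_* .$$
This is a two-sample version of the quadratic correction in [1, Section 3.3].

### 4.4. Bounds for the bias

For $j_0\le j<j_*$ let
$$u_j=\|Q_jr_b\|,\qquad v_j=\|\Pi_jr_b\|,\qquad p_j=\|\Pi_{j+1}^+r_q\| .$$
With all sums ending at $j_*-1$, define
$$B=F+\sum_{j\ge j_0}2^{-j\alpha_0}u_j,$$
$$B_J=F+\sum_{j\ge J}2^{-j\alpha_0}u_j+v_J\Bigl(h^{\alpha_0}p_J+\sum_{j\ge J}2^{-j\alpha_0}p_j\Bigr).$$

Each of $u_j,v_j,p_j$ has the form $\nu=\|\Pi r_f\|$, for a projection $\Pi$ of rank $O(k_j)$. Given two independent residuals $\hat r_f,\hat r_f'$ of size $N$ and a number $t>0$, put
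$$\hat\nu=\langle\Pi\hat r_f,\Pi\hat r_f'\rangle_+^{1/2},\qquad\tilde\nu=\hat\nu+t\,(1+j_*-j)\,\delta_j,\qquad\delta_j=\Bigl(\frac{k_j+n}{N^2}\Bigr)^{1/4}. \tag{7}$$
We use these upper bounds in two ways.

* $\tilde B$ is $B$ with each $u_j$ replaced by its bound (7). Here we use the two reserved residuals of size $m$, and $t=\log n$.
* $\tilde B_J$ is $B_J$ with each $u_j,v_j,p_j$ replaced by its bound (7). Here we use the last four parts of the main sample, and $t$ is a large constant.

Let $\hat J$ minimize $\tilde B_J+\sqrt{k_J}/n$. For a large constant $H$ put
$$C_n'=T+R_{\hat J}\pm H\bigl(\tilde B_{\hat J}+\sqrt{k_{\hat J}}/n+m^{-1/2}\bigr).$$
The final interval is
$$C_n=\begin{cases}W_n,&\text{if }\tilde B\le n^{-1/2}\log^{-2}n,\\ C_n',&\text{otherwise.}\end{cases} \tag{8}$$
By construction, $\tilde B$ is independent of $(W_n,C_n')$, and $\hat J$ is independent of the family $(R_J)$. We make no attempt to optimize the constants $t$ and $H$.

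## 5. Proof of Theorems 2.1 and 2.3

The proof rests on five lemmas. The first describes the pilots. The next two control the bias and the random error of the estimators. The last two give the accuracy and the size of the estimated norms. Only Lemma 5.2 uses the smoothness imposed by $\mathcal P_0$; the others hold uniformly on $\mathcal P(0,0)$.

Let $\bar\varphi=U\bar b(Z)+V\bar a(Z)-D\bar a(Z)\bar b(Z)$ and $\bar\sigma^2=\operatorname{var}\bar\varphi$. Since the pilots are independent, $ET=P\bar\varphi$.

**Lemma 5.1.** *For $f\in\{a,b,q\}$ and every bounded measurable function $\zeta$,*
$$\|\bar f-\Pi^w_{j_0}f\|_\infty\lesssim n^{-2},\qquad\sup_z\operatorname{var}\hat f(z)\lesssim k_{j_0}/m,\qquad\operatorname{var}\langle\hat f,\zeta\rangle\lesssim\|\zeta\|^2/m .$$
*A residual of size $N$ satisfies $E\hat r_f(\zeta)=\langle r_f,\zeta\rangle$ and*
$$\operatorname{var}\hat r_f(\zeta)\lesssim\|\zeta\|^2/N+\|\Pi_{j_0}(w\zeta)\|^2/m\lesssim\|\zeta\|^2/m. \tag{9}$$
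*In particular, $\bar f$, $r_f$ and $E\hat f(z)^2$ are uniformly bounded, and $\|\Pi_{j_0}r_f\|\lesssim n^{-2}$.*

**Lemma 5.2.** *On $\mathcal P_0$ we have $|ET-\chi|\lesssim B$ and $|ET+ER_J-\chi|\lesssim B_J$.*

**Lemma 5.3.** *We have $T-ET=(\mathbb P-P)\bar\varphi+\Delta$, where $E\Delta^2\lesssim1/(n\log^4n)$. Furthermore,*
$$E|\hat\sigma-\bar\sigma|\lesssim\log^{-2}n,\qquad\operatorname{var}R_J\lesssim k_J/n^2+1/m .$$

**Lemma 5.4.** *In (7), $E(\hat\nu-\nu)^2\lesssim\delta_j^2$.*

**Lemma 5.5.** *If $\|b\|_{C^\beta}\lesssim1$ and $\|w\|_{C^\gamma}\lesssim1$ with $0\le\beta,\gamma\le d$, then*
$$u_j\lesssim2^{-j\beta}+h^{\beta+\gamma},\qquad v_j\lesssim h^\beta,\qquad p_j\lesssim h^\gamma .$$

### 5.1. Coverage

By Lemma 5.4 and Chebyshev's inequality, the probability that $\tilde\nu<\nu$ for at least one of the estimated norms is at most a multiple of
$$\sum_jt^{-2}(1+j_*-j)^{-2}\lesssim t^{-2}.$$
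Hence $P(\tilde B<B)\to0$ uniformly. For a sufficiently large constant $t$, we also have $\tilde B_J\ge B_J$ for all $J$ with probability at least $1-\tau/3$.

Apply Chebyshev's inequality to $T$, and conditionally on $\hat J$ to $R_{\hat J}$. By Lemma 5.3, outside an event of probability $2\tau/3$ their deviations from their means are at most a constant times $\sqrt{k_{\hat J}}/n+m^{-1/2}$. Together with Lemma 5.2, this shows that $C_n'$ has coverage at least $1-\tau$ on $\mathcal P_0$ if $H$ is large enough.

If $B>n^{-1/2}\log^{-2}n$, then (8) selects $W_n$ with probability tending to zero, and there is nothing more to prove.

If $B\le n^{-1/2}\log^{-2}n$, then Lemmas 5.2 and 5.3 give
$$\sqrt n\,(T-\chi)=\sqrt{n'}\,(\mathbb P-P)\bar\varphi+O_P(\log^{-2}n),\qquad\hat\sigma=\bar\sigma+O_P(\log^{-2}n), \tag{10}$$
where $n'=n(1-O(\log^{-2}n))$ is the size of the main sample. The function $\bar\varphi$ is uniformly bounded. If $\bar\sigma>\log^{-2}n$, the Berry–Esseen theorem shows that $W_n$ has coverage at least $1-\tau-o(1)$. If $\bar\sigma\le\log^{-2}n$, its coverage tends to one by Chebyshev's inequality, because of the term $1/\log n$ in (5).

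In this case both intervals in (8) thus have coverage at least $1-\tau-o(1)$. The choice between them is independent of both, so $C_n$ is honest.

### 5.2. Length

Let $\kappa_j=(1+j_*-j)\bigl(n^{-1/4}+k_j^{1/4}n^{-1/2}\bigr)$. Since $k_{j_*}\lesssim n^2$, we have $\kappa_j\lesssim1$. Put
$$G=\sum_{j\ge j_0}2^{-j\alpha_0}\kappa_j\lesssim h^{\alpha_0}n^{-1/4}\log n+n^{-1/2}\sum_{j\ge j_0}(1+j_*-j)\,2^{j(d/4-\alpha_0)} .$$
If $\alpha_0<d/4$, the last term is of order $n^{-1/2}k_{j_*}^{1/4-\alpha_0/d}\asymp F$. The first term is then of smaller order, because $\beta_0<d/4$ makes $k_{j_*}/n$ a positive power of $n$. If $\alpha_0>d/4$, both terms are $\lesssim_{\log}n^{-1/4-\alpha_0/d}$. Thus, for some $c>0$,
$$G\lesssim F\ \ (\alpha_0<d/4),\qquad G\lesssim_{\log}n^{-1/2}\ \ (\alpha_0=d/4),\qquad G\lesssim n^{-1/2-c}\ \ (\alpha_0>d/4). \tag{11}$$

By Lemma 5.4, each bound $\tilde\nu$ that enters $\tilde B_J$ satisfies $(E\tilde\nu^2)^{1/2}\lesssim\nu+\kappa_j$. Lemma 5.5 and the Cauchy–Schwarz inequality therefore give, on $\mathcal P_0(\beta,\gamma)$,
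$$E\tilde B_J\lesssim F+G+2^{-J(\alpha_0+\beta)}+h^{\alpha_0}(h^\beta+\kappa_J)(h^\gamma+\kappa_J). \tag{12}$$
In the same way, with $\gamma=0$,
$$E\tilde B\lesssim_{\log}F+G+h^{\alpha_0+\beta}. \tag{13}$$
By Lemma 5.3 and the definition of $\hat J$, we also have, for every deterministic $J$,
$$E|W_n|\lesssim n^{-1/2},\qquad E|C_n'|\lesssim E\tilde B_J+\sqrt{k_J}/n+m^{-1/2}. \tag{14}$$

*Proof of Theorem 2.3.* Under its assumptions, the right side of (13) is $O(n^{-1/2-c})$ for some $c>0$. By Markov's inequality, the probability that (8) selects $C_n'$ is at most a negative power of $n$.

Taking $J=j_0$ and $\gamma=0$ in (12) and (14) gives $E|C_n'|\lesssim_{\log}n^{-1/2}$. Since $\tilde B$ is independent of $C_n'$, it follows that $E|C_n|\lesssim n^{-1/2}$.

By Lemma 5.5, $B\lesssim F+h^{\alpha_0+\beta}$, so (10) applies. Finally, $\bar\varphi-\varphi\to0$ uniformly by (6) and Lemma 5.1, because $\alpha_0,\beta>0$. As $n'/n\to1$, the stated expansions follow. ∎

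*Proof of Theorem 2.1.* Honesty was shown in Section 5.1. If $\rho=1/2$ and we are not in a boundary case, then $\alpha_0>d/4$ and $\alpha_0+\beta>d/2$. The length bound just proved then applies, since it did not use $\beta>0$.

In the remaining cases, define $s\in(0,1/2]$ by $\rho=2s/(1+2s)$. We claim that
$$2\beta_0/d\ \le\ s\ \le\ \bigl(\alpha_0+(\alpha_0\wedge\beta)\bigr)/d. \tag{15}$$
The lower bound holds because each of the three terms in (3) is at most $n^{-4\beta_0/(d+4\beta_0)}$. The second term in (3) gives $s\le(\alpha_0+\beta)/d$. The inequality $s\le2\alpha_0/d$ is clear if $\alpha_0\ge d/4$. If $\alpha_0<d/4$, it follows from the third term, since $2(\alpha_0+\beta_0)/(d+4\beta_0)$ is then increasing in $\beta_0\le\alpha_0$.

By the lower bound in (15), we can choose $J\in[j_0,j_*)$ with $k_J\asymp n^{2/(1+2s)}\ge n$. For this level,
$$2^{-J(\alpha_0+\beta)}\le k_J^{-s}\asymp\sqrt{k_J}/n\asymp\ell_n(\beta),\qquad\kappa_J\lesssim_{\log}n^{-\rho/2}\le n^{-s/2}.$$
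By the upper bound in (15), $h^{\alpha_0}(h^\beta+\kappa_J)\lesssim_{\log}n^{-s}$. Hence the last term of (12) is
$$\lesssim_{\log}\ n^{-s-\gamma/d}+n^{-s-\rho/2}.$$
Condition (4) says that $s+\gamma/d>\rho$, and $s>\rho/2$ always holds. So this term is $o(\ell_n(\beta))$.

The remaining terms in (12) and (14) are $F$, $G$ and $m^{-1/2}$. By (11), all three are $\lesssim_{\log}\ell_n(\beta)$, and they are $\lesssim\ell_n(\beta)$ if $\alpha_0\ne d/4$ and $\rho<1/2$. ∎

### 5.3. Proof of Lemma 5.1

The operator $M\zeta=\zeta-L^{-1}\Pi_{j_0}(w\zeta)$ on $S_{j_0}$ is self-adjoint, has spectrum in $[0,1-L^{-2}]$, and acts separately on each cube. Let $f^\circ=\Pi^w_{j_0}f$. Since $\Pi_{j_0}(fw)=\Pi_{j_0}(f^\circ w)$, the recursion can be written as
$$f_t-f^\circ=M(f_{t-1}-f^\circ)+L^{-1}\xi_t,$$
where the variables $\xi_t=\Pi_{j_0}\bigl(\mu_f-f_{t-1}\mu_w-(f-f_{t-1})w\bigr)$ are martingale differences.

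It follows that $Ef_t-f^\circ=-M^tf^\circ$. By equivalence of norms on each cube, this has supremum norm $\lesssim(1-L^{-2})^t$. This proves the first assertion, and shows that $\sup_t\|Ef_t\|_\infty\le C_0$ for a constant $C_0$.

Suppose that $\sup_zEf_i(z)^2\le C_0^2+1$ for all $i<t$. Then, for $\zeta\in S_{j_0}$ and $i\le t$,
$$E\langle\xi_i,\zeta\rangle^2\le m^{-1}E\int\zeta^2(1+|f_{i-1}|)^2g\,dz\lesssim\|\zeta\|^2/m .$$
Consequently, with a constant that does not depend on $t$,
$$\operatorname{var}\langle f_t,\zeta\rangle=L^{-2}\sum_{i\le t}E\langle\xi_i,M^{t-i}\zeta\rangle^2\lesssim\|\zeta\|^2/m .$$
Evaluation at a point is represented in $S_{j_0}$ by a function of squared norm $O(k_{j_0})$. Hence $\operatorname{var}f_t(z)\lesssim k_{j_0}/m$, which is below one for large $n$. This closes the induction. The bound extends to general $\zeta$ because $\langle\hat f,\zeta\rangle=\langle\hat f,\Pi_{j_0}\zeta\rangle$.

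Given $\hat f$, the variable $\hat r_f(\zeta)$ has mean $\langle f-\hat f,w\zeta\rangle$ and variance at most $N^{-1}\int\zeta^2(1+|\hat f|)^2g\,dz$. The expectation of this variance and the variance of this mean give the two terms in (9). ∎

### 5.4. Proof of Lemma 5.2

We have $\chi-ET=\int(a-\bar a)(b-\bar b)w\,dz$. Put $x=\Pi^w_{j_*}a-\bar a\in S_{j_*}$. By orthogonality in $L_2(w\,dz)$ and (6),
$$\chi-ET=\langle x,r_b\rangle+\int(a-\Pi^w_{j_*}a)(b-\Pi^w_{j_*}b)\,w\,dz=\langle x,r_b\rangle+O(F).$$
The function $x$ differs from $\Pi_ja-\bar a\in S_j$ by $O(2^{-j\alpha_0})$ in supremum norm. With (6) and Lemma 5.1 this gives
$$\|Q_jx\|_\infty\lesssim2^{-j\alpha_0},\qquad\|\Pi_Jx\|_\infty\lesssim\|x\|_\infty\lesssim h^{\alpha_0}. \tag{16}$$
Put $y=\Pi_Jr_b$. Expanding $x=\Pi_Jx+\sum_{j\ge J}Q_jx$, we obtain
$$\bigl|\chi-ET-\langle x,y\rangle\bigr|\lesssim F+\sum_{j\ge J}2^{-j\alpha_0}u_j. \tag{17}$$
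For $J=j_0$ we have $\|y\|\lesssim n^{-2}\lesssim F$, which proves the first assertion.

By independence, $ER_J=\int(a-\bar a)\,\bar qy\,w\,dz$. The function $\bar qy$ is a piecewise polynomial of degree at most $2d$, so it lies in $S_{j_*}$. We may therefore replace $a-\bar a$ by $x$ in this integral. Since $1-\bar qw=r_q$,
$$\langle x,y\rangle-ER_J=\langle xy,r_q\rangle=\langle(\Pi_Jx)y,r_q\rangle+\sum_{j\ge J}\langle(Q_jx)y,r_q\rangle .$$
Here $(\Pi_Jx)y\in S_{J+1}^+$ and $(Q_jx)y\in S_{j+1}^+$, so in each term $r_q$ may be replaced by the corresponding projection. By (16), the absolute value of the right side is at most a multiple of
$$v_J\Bigl(h^{\alpha_0}p_J+\sum_{j\ge J}2^{-j\alpha_0}p_j\Bigr).$$
Combining this with (17) proves the second assertion. ∎

### 5.5. Proof of Lemma 5.3

With $e_f=\hat f-\bar f\in S_{j_0}$,
$$\hat\varphi-\bar\varphi=(V-D\bar b)\,e_a+(U-D\bar a)\,e_b-D\,e_ae_b .$$
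Lemma 5.1 and the independence of the pilots give $E\,P(\hat\varphi-\bar\varphi)^2\lesssim k_{j_0}/m$. Moreover,
$$\Delta=(\mathbb P-P)(\hat\varphi-\bar\varphi)+\langle e_a,\Pi_{j_0}r_b\rangle+\langle e_b,\Pi_{j_0}r_a\rangle-\langle e_a,we_b\rangle .$$
The first term has second moment $\lesssim k_{j_0}/(mn)$, and the next two have second moments $O(n^{-4})$. Conditioning on $e_b$, the last has second moment $\lesssim E\|e_b\|^2/m\lesssim k_{j_0}/m^2$. The bound on $\Delta$ follows, as $k_{j_0}/m^2\asymp1/(n\log^4n)$.

The empirical standard deviations of $\hat\varphi$ and $\bar\varphi$ differ by at most $(\mathbb P(\hat\varphi-\bar\varphi)^2)^{1/2}$, whose mean is $O(\log^{-7/2}n)$. Since $\bar\varphi$ is bounded, its empirical standard deviation is within $O(n^{-1/4})$ of $\bar\sigma$ in mean. This proves the bound on $\hat\sigma$.

For $R_J$, put $\hat y=\Pi_J\hat r_b$ and $y=E\hat y$. By (9),
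$$\operatorname{var}(R_J\mid\hat q,\hat y)\lesssim\|\hat q\hat y\|^2/n+\|\Pi_{j_0}(w\hat q\hat y)\|^2/m .$$
Summing (9) over an orthonormal basis of $S_J$ gives
$$E\|\hat q\hat y\|^2\lesssim E\|\hat y\|^2\lesssim1+k_J/n+k_{j_0}/m .$$
With $e$ running through an orthonormal basis of $S_{j_0}$, (9) also gives
$$E\|\Pi_{j_0}(w\hat q\hat y)\|^2=\sum_eE\,\hat r_b\bigl(\Pi_J(w\hat qe)\bigr)^2\lesssim E\|\hat qy\|^2+\sum_eE\|\hat qe\|^2/m\lesssim1 .$$
The expected conditional variance is therefore $\lesssim k_J/n^2+1/m$.

The conditional mean of $R_J$ is $\langle r_a,\hat q\hat y\rangle$. Conditioning once more on $\hat q$, its variance is at most a multiple of
$$E\|r_a\hat q\|^2/m+\operatorname{var}\langle\hat q,r_ay\rangle\lesssim1/m. \qquad ∎$$

### 5.6. Proof of Lemma 5.4

Let $\Sigma$ be the covariance operator of $\Pi\hat r_f$. By (9), $\Sigma$ is bounded in the positive semidefinite order by a multiple of $\Pi/N+\Gamma/m$. Here $\Gamma=\Pi w\Pi_{j_0}w\Pi$ has bounded norm and rank $O(k_{j_0})$. Since $\delta_j^4\ge1/n$,
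$$\|\Sigma\|\lesssim1/m\lesssim\delta_j^2,\qquad\operatorname{tr}\Sigma^2\lesssim k_j/N^2+k_{j_0}/m^2\lesssim\delta_j^4 .$$
The statistic $I=\langle\Pi\hat r_f,\Pi\hat r_f'\rangle$ has mean $\nu^2$ and variance
$$2\langle\Pi r_f,\Sigma\,\Pi r_f\rangle+\operatorname{tr}\Sigma^2\lesssim\nu^2\delta_j^2+\delta_j^4 .$$
If $\nu\ge\delta_j$, the assertion follows from $|\hat\nu-\nu|\le|I-\nu^2|/\nu$. If $\nu<\delta_j$, it follows from $(\hat\nu-\nu)^2\le|I-\nu^2|$. ∎

### 5.7. Proof of Lemma 5.5

As $w\ge1/L$, the function $q$ is bounded in $C^\gamma$. By (6) and Lemma 5.1, $\|b-\bar b\|_\infty\lesssim h^\beta$ and $\|q-\bar q\|_\infty\lesssim h^\gamma$. This gives the bounds on $v_j$ and $p_j$, and also the bound on $u_j$ if $\beta=0$.

For $\beta>0$, write $r_b=(b-\bar b)\,\Pi_{j_0}w+O(h^{\beta+\gamma})$, and rescale a cube of level $j_0$ to the unit cube. In the new coordinates, $b$ minus its Taylor polynomial has $C^\beta$-norm $O(h^\beta)$. The difference between that Taylor polynomial and $\bar b$ is a polynomial with supremum $O(h^\beta)$, so it too has $C^\beta$-norm $O(h^\beta)$. The polynomial $\Pi_{j_0}w$ is bounded together with its derivatives.

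Thus $(b-\bar b)\,\Pi_{j_0}w$ has rescaled $C^\beta$-norm $O(h^\beta)$. Its uniform distance to $S_j$ is therefore $\lesssim h^\beta2^{-(j-j_0)\beta}=2^{-j\beta}$. Since $Q_j$ vanishes on $S_j$, the bound on $u_j$ follows. ∎

## 6. Proof of Theorem 2.2

Suppose that $M_0$ and $M_1$ are mixtures of laws $P^n$ from the honesty model, and that $\chi$ equals $\chi_i$ on every component of $M_i$. If their total variation distance is at most $(1-2\tau)/2$, then $C_n$ contains both $\chi_0$ and $\chi_1$ with $M_0$-probability at least $(1-2\tau)/2-o(1)$. Hence some component of $M_0$ has
$$E|C_n|\gtrsim|\chi_1-\chi_0| .$$
We construct such a pair for each term in (3). The perturbations are those of [3, 21]. What matters here is that $a$ is constant under $M_0$.

Let $P_0$ have $a\equiv2$ and $b\equiv w\equiv1/2$. Comparison with $b\equiv1/2+c/\sqrt n$, for small $c$, gives the first term of (3).

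For the other terms, fix a smooth function $\psi$ with compact support in $(0,1)^d$ such that $|\psi|\le1$, $\int\psi=0$ and $c_0=\int\psi^2>0$. Divide $[0,1]^d$ into $k$ equal cubes, and let $\psi_i$ be $\psi$ rescaled to the $i$th cube. For $\lambda\in\{-1,1\}^k$ put $\psi_\lambda=\sum_i\lambda_i\psi_i$.

For $0\le\varepsilon,\eta\le1/2$, define a distribution by
$$w=\tfrac12,\qquad a=2+\varepsilon\psi_\lambda,\qquad b=\tfrac12(1+\eta\psi_\lambda).$$
It has $\chi=1/2+c_0\varepsilon\eta/4$, and its density relative to $P_0$ is
$$1+\varepsilon(1-A)\psi_\lambda(Z)+\eta A(2Y-1)\psi_\lambda(Z). \tag{18}$$
Let $M_{\varepsilon,\eta}$ be the law of the sample when $\lambda$ is uniformly distributed. We shall use that $\|\psi_\lambda\|_{C^s}\lesssim k^{s/d}$. Below, $c$ is a sufficiently small constant.

*The third term.* Take $k\asymp n^{2d/(d+4\beta_0)}$, $\varepsilon=ck^{-\alpha_0/d}$ and $\eta=ck^{-\beta_0/d}$, so that $\varepsilon\le\eta$. All components of $M_{\varepsilon,\eta}$ lie in $\mathcal P_0$. For independent uniform $\lambda,\lambda'$, the second moment under $P_0^n$ of $dM_{\varepsilon,\eta}/dP_0^n$ is
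$$E\Bigl(1+\frac{c_0(\varepsilon^2+\eta^2)}{2k}\sum_i\lambda_i\lambda_i'\Bigr)^n\le\exp\Bigl(\frac{n^2\eta^4}{2k}\Bigr)=\exp\bigl(O(c^4)\bigr).$$
We can thus take $M_0=P_0^n$ and $M_1=M_{\varepsilon,\eta}$. The separation $c_0\varepsilon\eta/4$ has the order of the third term.

*The second term.* We may assume that $\alpha_0+\beta\le d/2$, as otherwise the first term dominates. We may also assume that $\beta\le\alpha_0$. Otherwise $\alpha_0<d/4$, and the second term is at most $n^{-4\alpha_0/(d+4\alpha_0)}$, which is at most the third.

Take $k\asymp n^{2d/(d+2\alpha_0+2\beta)}$ with $k\ge n$, and put $\varepsilon=ck^{-\alpha_0/d}$ and $\eta=ck^{-\beta/d}\ge\varepsilon$. Let $M_0=M_{0,\eta}$ and $M_1=M_{\varepsilon,\eta}$. All components lie in $\mathcal P_0$, and those of $M_0$ lie in the set over which the theorem takes its supremum.

Condition on the indicators $A_r$ and on the cubes that contain the $Z_r$. These have the same law under both mixtures, and given them the data in different cubes are independent.

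Consider cube $i$, and suppose that it holds $N_0$ observations with $A_r=0$ and $N_1$ with $A_r=1$. Put $\xi_r=\psi_i(Z_r)$ for the former and $\xi_r=(2Y_r-1)\psi_i(Z_r)$ for the latter. Under $P_0$ these variables are conditionally independent, with mean zero and variance $c_0$. Taking products within the cube, define
$$\Lambda_\pm=\prod_{A_r=0}(1\pm\varepsilon\xi_r),\qquad\Lambda_\pm'=\prod_{A_r=1}(1\pm\eta\xi_r).$$
Let $\Lambda_e=(\Lambda_++\Lambda_-)/2$ and $\Lambda_o=(\Lambda_+-\Lambda_-)/2$, and define $\Lambda_e',\Lambda_o'$ likewise.

By (18), the conditional densities of $M_0$ and $M_1$ in this cube, relative to $P_0$, are $\Lambda_e'$ and $\Lambda_e\Lambda_e'+\Lambda_o\Lambda_o'$. Since $E_0\Lambda_o'=0$, the chi-square divergence of the second from the first is
$$E_0\Lambda_e^2-1+E_0\Lambda_o^2\;E_0\bigl(\Lambda_o'^2/\Lambda_e'\bigr).$$
The moments $E_0\Lambda_e^2$ and $E_0\Lambda_o^2$ are the sums of the even and of the odd terms in the binomial expansion of $(1+c_0\varepsilon^2)^{N_0}$. The same holds for $\Lambda'$ with $\eta$ and $N_1$, and $\Lambda_e'\ge2^{-N_1}$. With $N=N_0+N_1$, the divergence is therefore at most
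$$4^N(\varepsilon^4+\varepsilon^2\eta^2)\,1\{N\ge2\}.$$

The count $N$ is binomial with parameters $n$ and $1/k$, so
$$E\,4^N1\{N\ge2\}\le\tfrac12E\,N(N-1)4^N\le8(n/k)^2e^{3n/k}.$$
The Kullback–Leibler divergence is bounded by the chi-square divergence, and it is additive over the cubes. Hence
$$KL(M_1,M_0)\lesssim n^2\varepsilon^2\eta^2/k\lesssim c^4 .$$
Pinsker's inequality gives the required bound on the total variation distance, and $\varepsilon\eta$ has the order of the second term. ∎

The argument is symmetric in the two kinds of observation. It therefore also applies with $a$ and $b$ exchanged, in which case $b\equiv1/2$ under $M_0$.

## 7. Proofs for Section 3

*Proof of Corollary 3.1.* Construct the interval (8) for $\mathcal P(\alpha_0,0)$. Construct it again with $U$ and $V$ exchanged, keeping the same main sample and the same $W_n$. The convex hull of the two intervals is honest on $\mathcal U$.

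The bounds (12)–(14) for the first interval use the smoothness of $b$ but not that of $a$, and the reverse holds for the second. As in the proof of Theorem 2.3, both intervals therefore equal $W_n$ outside an event whose probability is at most a negative power of $n$. The expansions of $T$ and $\hat\sigma$ hold because $P$ belongs to at least one of the two models.

It remains to bound the expected length of the hull. Given the two statistics $\tilde B$, each selected interval has expected length $\lesssim_{\log}n^{-1/2}$ and is centred at $T$ or at $T+R_{\hat J}$. On $\mathcal U\cap\mathcal P(\alpha,\beta)$ we have, for some $c>0$,
$$|ER_J|\lesssim\|r_a\|\,\|r_b\|\lesssim h^{\alpha_0+(\alpha\wedge\beta)}\vee n^{-1}\log^{10}n\lesssim n^{-1/2-c}.$$
By Lemma 5.3 and the independence of $\hat J$ from $(R_J)$, it follows that $E|R_{\hat J}|\lesssim n^{-1/2}+E|C_n'|\lesssim_{\log}n^{-1/2}$. So the exceptional event contributes $o(n^{-1/2})$ to the expected length.

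The negative assertion follows from Theorem 2.2, applied to each of the two models that make up $\mathcal U$. ∎

*Proof of Corollary 3.2.* Carry out the construction in both arms with the same division of the sample, and with $C_n'$ at level $1-\tau/2$. If both statistics $\tilde B$ satisfy the inequality in (8), use (5) with $\hat\varphi$ replaced by the difference of its versions in the two arms. Otherwise use the set of differences of points in the two intervals $C_n'$.

The bounds for $T$ in Lemmas 5.2 and 5.3 add over the two arms, and the proof of the bound on $\hat\sigma$ is unchanged. The arguments of Sections 5.1 and 5.2 then apply as they stand. ∎

*Proof of Corollary 3.3.* Take $(D,U,V)=(1,Y,Y)$ in Section 4, so that $a=b$ and $w=g$. Apply Theorem 2.1 with $\alpha_0=\beta_0=\beta$. Then $\rho=4\beta/(d+4\beta)$, and (4) is the stated condition on $\gamma$. ∎
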